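# Stochastic Fixed Charge Transportation with Recurring Demand: Smoothed Analysis of the Rolling Horizon Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

On fixed charge problems, the rolling horizon approach can remain far from optimal with arbitrarily long windows. We show that, when shipments are consolidated, a small random perturbation of the fixed charges alone removes this behavior. We assume that each shipment takes the whole backlog, that shipments are at most $n$ periods apart, that a shipping cycle costs between $0$ and $D$, and that the random data of different periods are independent. The data may be nonstationary and of any dimension. Let the fixed charges receive independent bounded perturbations with Fisher information at most $\sigma^{-2}$, and let $\kappa=D/\sigma$. Then, with a window of $O((n^2\kappa^2+n^{7/2}\kappa)\log(nH\kappa/\delta))$ periods, all $H$ decisions of the unmodified rolling horizon approach are optimal with probability at least $1-\delta$. For $n\ge3$, $\kappa\ge256$ and $H\ge(n\kappa)^4$, every policy needs a window of order $n^2\kappa^2\log H$ on some instance. With binding capacities, no window suffices, even if fixed, unit and inventory costs are all shifted at random. Optimality is restored by perturbing each backlog level separately. For Markov problems with $S$ states and relative values bounded by $D$, a window of order $S\kappa^2$ times a logarithm then suffices, and the factor $S\kappa^2$ is best possible.

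**Keywords:** Logistics, Fixed charge transportation problem, Multi-stage stochastic programming, Rolling horizon, Forecast horizon, Smoothed analysis.

## 1. Introduction

The *rolling horizon approach* solves a multi-stage problem by optimizing over a window of $W$ periods, implementing the first decision and moving the window forward. Bertazzi and Maggioni [6] carried out its *worst-case analysis* for a stochastic fixed charge transportation problem with a single order. For short windows, they proved that the performance ratio is unbounded in general, and they gave tight bounds in two uncapacitated cases. They left the analysis of other multi-stage problems to future work. We consider the version of their problem in which demand arrives in every period. Here even long windows can fail: arbitrarily large values of $W$ give a ratio bounded away from one (Theorem 2).

Experience is more favorable. A window is a *forecast horizon* if it determines an optimal first decision whatever happens later. This notion goes back to Wagner and Whitin [16] (see [8] for a bibliography), and Federgruen and Tzur [10] found numerically that minimal forecast horizons in lot sizing tend to be short. General guarantees rely on discounting or on mixing of the transitions (see [2] and [9], and see [12] for error bounds in lot sizing). In particular, Zhang, Nakahira and Qu [17] prove that the loss decays exponentially in $W$. They assume that the state distributions reached by an optimal policy and by any other policy overlap. Fixed charge problems need not have this property, since two shipping schedules can stay out of phase forever.

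We ask whether the bad instances survive a slight change in the cost coefficients. This is the point of view of *smoothed analysis* (see [15], see [5] for perturbed objective coefficients in discrete optimization, and [13] for stationary games on graphs). An adversary chooses the instance, and its costs are then perturbed at random. Let $\sigma$ be the scale of the perturbation, $D$ the bound on relative costs specified in Section 2, $\kappa=D/\sigma$, and $H$ the number of periods. We call a policy *exact* if all the decisions it takes are optimal for the full perturbed problem. With stage-independent data and bounded perturbations of finite Fisher information, our contributions are the following:

- For consolidated shipments at most $n$ periods apart, perturbing only the fixed charges makes the rolling horizon approach exact with high probability. The window needed is polynomial in $n$ and $\kappa$ and logarithmic in $H$. It does not depend on the number of states, products or scenarios (Theorem 3).
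- For $n\ge 3$, $\kappa\ge\max\{256,n^{3/2}\}$ and $H\ge(n\kappa)^4$, the smallest window that guarantees exactness with probability $2/3$ has order $n^2\kappa^2\log H$. No policy improves on the rolling horizon approach by more than a constant factor in this respect (Theorem 4).
- With binding capacities, there is an instance whose optimal first decision depends on the parity of $H$. This remains true under all small shifts of the fixed, unit and inventory costs (Theorem 5).
- For Markov problems with $S$ states and relative values bounded by $D$, including the capacitated problem with bounded backlog, perturbing the cost of each state gives exactness with a window of order $S\kappa^2$ times a logarithm. The order $S\kappa^2\log H$ is necessary in this class for large $\kappa$ and $H$ (Theorems 6 and 7).

The positive results follow from one contraction estimate for randomly perturbed Bellman recursions (Theorem 1). The closest published results of this kind that we know concern matrix products. Merlet [14] showed that loss of memory is generic for products of independent, identically distributed max-plus matrices. Atnip et al. [3] and Bednarski, DeWitt and Quas [4] obtained gaps between singular values for arbitrary sequences of ordinary matrices under non-degenerate noise. These results do not cover stochastic Bellman recursions.

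Our proof borrows two ideas. The comparison of a bounded boundary effect with fluctuations of order $\sqrt W$ is due to Imry and Ma [11] and Aizenman and Wehr [1]. Integration by parts along an adapted direction that follows the derivative of the dynamics is due to Bismut [7]. On their own, these ideas bound an average of the derivative, which can be small because of cancellations. We use concavity to rule out the cancellations, and a curvature estimate to work with one perturbation per period.

Section 2 describes the problem, and Section 3 formulates it as a recursion. Section 4 proves the contraction estimate. Section 5 contains the smoothed analysis and the lower bounds, and Section 6 concludes.

## 2. Problem Description

Time periods are $t=0,\dots,H-1$. At the beginning of period $t$, the random data $\xi_t$ are observed. In the basic model they consist of an integer demand $L_t\ge 0$ and a unit transportation cost $P_t\ge0$. The $\xi_t$ are independent, and all costs are bounded. The producer may pay a fixed charge $Q_t\ge0$ to buy a capacity $K_t$. Each unit still waiting at the end of the period costs $h_t\ge0$. The backlog is initially empty and must be empty at the end of period $H-1$. The expected total cost is to be minimized.

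The perturbations $\omega_i$ are bounded, mutually independent, and independent of the data $\xi_t$. Each has an absolutely continuous density $\rho_i$ with

$$\int \frac{(\rho_i')^2}{\rho_i}\le\frac1{\sigma^2}. \tag{1}$$

By the Cauchy–Schwarz inequality, $\sup\rho_i\le\frac12\int|\rho_i'|\le 1/(2\sigma)$. An example is the *cosine law*, with density $\cos^2(x/2\sigma)/(\pi\sigma)$ on $[-\pi\sigma,\pi\sigma]$. It satisfies (1) with equality and has variance $(\pi^2/3-2)\sigma^2<4\sigma^2/3$.

We study three cases.

**Case 1): consolidated shipments, perturbed fixed charges.** Capacities are unlimited, and each shipment takes the whole backlog. Consecutive shipments are at most $n$ periods apart, counting a fictitious one in period $-1$. A shipment is made in period $H-1$.

The variable cost of a cycle between shipments in periods $t$ and $t+k$ is any measurable function $c_{t,k}(\xi_{t+1},\dots,\xi_{t+k})\in[0,\bar c]$. It may include inventory, unit and routing costs for any number of products and customers. The fixed charges are $\tilde Q_t=Q_t+\omega_t\in[0,\bar Q]$. We fix $D\ge\bar c+\bar Q$.

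**Case 2): capacitated shipments, perturbed coefficients.** Any integer quantity up to $K_t$ can be shipped once the capacity is bought. The backlog at the end of a period may not exceed $B$. A spot carrier takes any quantity at unit cost $\bar P$, so the problem is always feasible. In each period, $Q_t$, $h_t$ and the distribution of $P_t$ are each shifted by a perturbation.

**Case 3): capacitated shipments, perturbed backlog levels.** The rules are those of Case 2). Ending period $t$ with backlog $s$ now costs $h_t(s)+\omega_t(s)$. We assume that this perturbed function is nondecreasing in $s$ and varies by at most $\bar h$. We fix $D\ge\bar h+\bar PB$.

In period $t$, the rolling horizon approach solves the problem on periods $t,\dots,e$, where $e=\min\{t+W,H\}-1$. It starts from the state actually reached and, as in [6], requires an empty backlog at the end of period $e$. It then implements the decision of period $t$.

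For given perturbations, let $z^W$ be its expected cost. Let $z^*$ be the optimal expected cost when all perturbations are known in advance and the $\xi_t$ are revealed over time. A policy is *exact* on a realization if each decision it takes is optimal for this full problem, given the history. Probabilities refer to both the perturbations and the scenario.

For the lower bounds, a *policy with window $W$* may know the whole unperturbed instance and may randomize. In period $t$, it knows the perturbations only up to period $t+W-1$.

## 3. A Dynamic Programming Formulation

For a vector $v$, let $\operatorname{sp}(v)=\max_jv_j-\min_jv_j$. Fix integers $S,n\ge1$ and put $m=Sn$. We consider recursions

$$v_t=\omega_t+F_t(\mathbf v_{t+1}),\qquad v_t\in\mathbb R^S,\qquad \mathbf v_t=(v_t,\dots,v_{t+n-1})\in\mathbb R^m, \tag{2}$$

with deterministic maps $F_t$. We write $\mathbf v_t=T_{t,e}\mathbf v_e$ for $t\le e$. The random map $T_{t,e}$ depends only on $\omega_t,\dots,\omega_{e-1}$. We call the recursion *$D$-bounded* if the following conditions hold.

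1. Each component $F$ of each $F_t$ is concave and nondecreasing, and $F(v+c\mathbf 1)=F(v)+c$ for all $c\in\mathbb R$.
2. There is a convex set $\mathcal K\subseteq\mathbb R^m$, closed under the addition of constants, on which $\operatorname{sp}\le D$. Each $T_{t,t+1}$ maps $\mathcal K$ into itself for all possible values of $\omega_t$.

By the first condition, $T_{t,e}$ is nonexpansive for both $\operatorname{sp}$ and the maximum norm.

In Case 1), let $v_t$ be the optimal expected cost from a shipment in period $t$ onwards, including its fixed charge. For $t\le H-1-n$,

$$v_t=\omega_t+Q_t+\min_\theta\mathbb E_\xi\,[c_{t,\theta}+v_{t+\theta}], \tag{3}$$

where $\theta$ ranges over stopping times with values in $\{1,\dots,n\}$. This has the form (2) with $S=1$, however many states the original problem has.

We treat Case 3) as a member of the class of *$S$-state problems*. In state $s$, after observing $\xi_t$, one chooses one of at most $A$ actions $a$ and pays $c_t(s,\xi_t,a)$. The next state $s'$ has distribution $p_t(\cdot\mid s,\xi_t,a)$, and one pays $h_t(s')+\omega_t(s')$. Then

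$$v_t(s)=\omega_t(s)+h_t(s)+\mathbb E_\xi\min_a\Big\{c_{t+1}(s,\xi_{t+1},a)+\sum_{s'}p_{t+1}(s'\mid s,\xi_{t+1},a)\,v_{t+1}(s')\Big\}. \tag{4}$$

This has the form (2) with $n=1$. In Case 3), the action is the next backlog and $S=A=B+1$. The last period $e$ of a problem or subproblem may have its own rules. We say that an $S$-state problem has *relative values bounded by $D$* if (4) is $D$-bounded and the value vector of period $e-1$ lies in $\mathcal K$, for the full problem and for every subproblem.

**Lemma 1.** *In Case 1), recursion (3) is $D$-bounded, and the values of the last $n$ periods of any problem or subproblem form a vector in $\mathcal K$. In Case 3), the relative values are bounded by $D$.*

**Proof** The first condition holds because the maps are built by minima and expectations from affine functions whose gradients are probability vectors.

In Case 1), take $\mathcal K=\{v:\operatorname{sp}(v)\le D\}$, and let $\mu$ be the smallest entry of $\mathbf v_{t+1}$. Costs are nonnegative, and one may wait for the period that attains $\mu$. Hence $\mu\le v_t\le\mu+D$, and $\mathcal K$ is invariant. If the last period is $e$, the last $n$ values lie in $[\tilde Q_e,\tilde Q_e+D]$ for the same reasons.

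In Case 3), let $\mathcal K$ consist of the nondecreasing vectors with $v(B)-v(0)\le D$, and suppose that $v_{t+1}\in\mathcal K$. With one unit less of backlog, one can either ship one unit less or end the period with one unit less. With one unit more, one can give that unit to the spot carrier. Thus the expectation in (4) is nondecreasing in $s$, with increments at most $\bar P$, and $v_t\in\mathcal K$. The same argument applies when period $t+1$ must end with an empty backlog. □

## 4. Loss of Memory of the Perturbed Recursion

Put $\kappa=D/\sigma$ and

$$\tau=\Big\lceil 2^{13}Sn^2\kappa^2+91\,S\,m^{3/2}(n-1)^2\kappa\Big\rceil+4n. \tag{5}$$

**Theorem 1.** *Let recursion (2) be $D$-bounded, and let the components of the $\omega_t$ be independent and satisfy (1). Then, for all $f,g\in\mathcal K$ and $t\le e$,*

$$\mathbb E\operatorname{sp}(T_{t,e}f-T_{t,e}g)\le2^{-\lfloor(e-t)/\tau\rfloor}\operatorname{sp}(f-g).$$

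**Proof** Disjoint intervals of time have independent perturbations, $\mathcal K$ is invariant, and the maps are nonexpansive. It is therefore enough to prove the factor $1/2$ for $t=0$ and $e=N:=\tau$.

A *node* is a pair $i=(t,s)$ with $0\le t\le N+n-1$ and $1\le s\le S$. Nodes with $t\ge N$ are terminal. The *inputs* of a nonterminal node of period $t$ are the $m$ nodes of periods $t+1,\dots,t+n$. We write $v_i$, $\omega_i$ and $F_i$ for the components at node $i$.

Let $\psi_i=-\rho_i'(\omega_i)/\rho_i(\omega_i)$, so that $\mathbb E\psi_i=0$ and $\mathbb E\psi_i^2\le\sigma^{-2}$. Suppose that each coefficient $\gamma_i$ is bounded and depends only on perturbations of periods later than that of $i$. For every bounded Lipschitz function $Y$ of the perturbations,

$$\mathbb E\sum_i\gamma_i\frac{\partial Y}{\partial\omega_i}=\mathbb E\Big[Y\sum_i\gamma_i\psi_i\Big],\qquad \mathbb E\Big(\sum_i\gamma_i\psi_i\Big)^2\le\frac1{\sigma^2}\sum_i\mathbb E\gamma_i^2. \tag{6}$$

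The first relation is integration by parts in each $\omega_i$. For the second, let $i\ne k$ with $i$ not later than $k$. Then $\psi_i$ is independent of $(\gamma_i,\gamma_k,\psi_k)$, so the cross term vanishes.

*Step 1: linearization.* Convolve each $F_i$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]^m$. The new maps satisfy the first condition of Section 3, have bounded derivatives of all positive orders, and differ from the old ones by at most $\varepsilon$. We use them from now on. The values change by at most $N\varepsilon$. Hence, for a terminal vector in $\mathcal K$, we have $\operatorname{sp}(\mathbf v_0)\le D+2N\varepsilon$.

Let $p_{ij}=\partial_jF_i$, and let $G_i$ be minus the Hessian of $F_i$, both evaluated at the input values. Each $(p_{ij})_j$ is a probability vector, and $G_i$ is positive semidefinite. Give the terminal nodes fixed numbers $u_j\in[-\frac12,\frac12]$, and define

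$$u_i=\sum_jp_{ij}u_j$$

at the other nodes. Thus $|u_i|\le\frac12$, and $\mathbf u_0$ is the derivative of $T_{0,N}$ in the direction $\mathbf u_N$. We will show that

$$\mathbb E\operatorname{sp}(\mathbf u_0)\le\frac12+\frac{N\varepsilon}{2D}. \tag{7}$$

This suffices. Up to an additive constant, $f-g$ is $\operatorname{sp}(f-g)$ times such a direction. Integrate the derivative along the segment from $g$ to $f$, which lies in $\mathcal K$, and then let $\varepsilon\to0$.

*Step 2: a small change of the perturbations that moves $v$ along $u$.* Put $M=N-2n+2$, so that $N\le2M$. Let $a_t$ be $(N-n+1-t)/M$ truncated to $[0,1]$. Then $a_t=1$ for $t\le n-1$ and $a_t=0$ for $t\ge N-n+1$. For a node $i$ of period $t$, put $\lambda_i=a_t^2$. At nonterminal nodes, define

$$\eta_i=\lambda_iu_i-\sum_jp_{ij}\lambda_ju_j=\sum_jp_{ij}(\lambda_i-\lambda_j)u_j.$$

This depends only on perturbations of later periods, and $|\eta_i|\le n/M$.

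Let $\mathcal D=\sum_i\eta_i\,\partial/\partial\omega_i$. Differentiating (2) gives $\mathcal Dv_i=\eta_i+\sum_jp_{ij}\mathcal Dv_j$. At terminal nodes, $\mathcal Dv_j=0=\lambda_ju_j$. By backward induction,

$$\mathcal Dv_i=\lambda_iu_i. \tag{8}$$

Differentiating the definition of $u_i$ now gives

$$\mathcal Du_i=\sum_jp_{ij}\mathcal Du_j-u^\top G_i(\lambda u). \tag{9}$$

Here $u$ and $\lambda u=(\lambda_ju_j)_j$ are restricted to the inputs of $i$.

*Step 3: this change hardly increases $u$.* Let $i$ have period $t$ and put $a=a_{t+1}$. If $a=0$, the last term of (9) vanishes. Otherwise, call $i$ *active*. All inputs of an active node are nonterminal, since $t+n\le N-1$.

For an active node, write $\lambda u=a^2u-ay$, where $y_j=(a^2-\lambda_j)u_j/a$. We have $0\le a^2-\lambda_j\le2a(n-1)/M$, so $|y_j|\le(n-1)/M$. Completing the square,

$$-u^\top G_i(\lambda u)=-\Big(au-\frac y2\Big)^{\!\top}G_i\Big(au-\frac y2\Big)+\frac14y^\top G_iy\le\frac{m(n-1)^2}{4M^2}\operatorname{tr}G_i.$$

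Since $\mathcal Du_j=0$ at terminal nodes, (9) implies that at every node

$$\mathcal Du_j\le R:=\frac{m(n-1)^2}{4M^2}\sum_{i\text{ active}}\operatorname{tr}G_i. \tag{10}$$

We next bound the expected trace, uniformly in $\varepsilon$. Fix an active node $i$. For each input $j$ of $i$, let

$$\mathcal D_j=\frac{\partial}{\partial\omega_j}-\sum_kp_{kj}\frac{\partial}{\partial\omega_k},\qquad Z_j=\psi_j-\sum_kp_{kj}\psi_k,$$

where $k$ ranges over the inputs of $i$ whose period is earlier than that of $j$.

We have $\mathcal D_jv_j=1$, and $\mathcal D_jv_k=0$ for every other input $k$ of $i$. This is clear for nodes that are not earlier than $j$. For earlier inputs it follows by backward induction, since the term $-p_{kj}$ cancels the effect of $v_j$ on $v_k$. Consequently $\mathcal D_jp_{ij}=-(G_i)_{jj}$, and (6) yields

$$\mathbb E\operatorname{tr}G_i=-\mathbb E\sum_jp_{ij}Z_j\le\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}\le\frac1\sigma\Big(m+\mathbb E\sum_k\sum_jp_{kj}^2\Big)^{1/2}\le\frac{\sqrt{2m}}\sigma.$$

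There are at most $NS\le2MS$ active nodes. Therefore, by (5),

$$16D\,\mathbb ER\le\frac{8\sqrt2\,S\,m^{3/2}(n-1)^2\kappa}{M}\le\frac18. \tag{11}$$

*Step 4: a bounded function that decreases.* With $j$ ranging over the nodes of periods $0,\dots,n-1$, let

$$Y=\min_j(v_j+8Du_j)-\min_j(v_j-8Du_j).$$

This function is Lipschitz in the perturbations, and $|Y|\le8D$. Let $\alpha$ and $\beta$ attain the first and the second minimum. Then

$$u_\alpha\le\min_ju_j+\frac{D+2N\varepsilon}{8D},\qquad u_\beta\ge\max_ju_j-\frac{D+2N\varepsilon}{8D}.$$

Both minima are differentiable almost everywhere, and $\lambda_\alpha=\lambda_\beta=1$. By (8) and (10), almost everywhere,

$$\mathcal DY=u_\alpha-u_\beta+8D(\mathcal Du_\alpha+\mathcal Du_\beta)\le-\operatorname{sp}(\mathbf u_0)+\frac14+\frac{N\varepsilon}{2D}+16DR.$$

On the other hand, (6) and (5) give

$$|\mathbb E\,\mathcal DY|\le8D\cdot\frac nM\cdot\frac{\sqrt{NS}}\sigma\le8n\kappa\sqrt{\frac{2S}M}\le\frac18.$$

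These two inequalities and (11) prove (7). □

Forecast horizons require a bound that holds for all terminal vectors at once.

**Corollary 1.** *Under the assumptions of Theorem 1, the quantity $\Delta_{t,e}=\sup_{f,g\in\mathcal K}\operatorname{sp}(T_{t,e}f-T_{t,e}g)$ satisfies*

$$\mathbb E\Delta_{t,e}\le8D\cdot2^{-\lfloor(e-t)/((m+1)\tau)\rfloor}.$$

**Proof** Let $j=\lfloor(e-t)/((m+1)\tau)\rfloor$. Normalize the vectors of $\mathcal K$ to have minimum zero, and cut $[0,D]^m$ into $2^{jm}$ equal cubes. Choose a representative of $\mathcal K$ in each cube that meets it, and fix $g_0\in\mathcal K$. Every normalized vector is within $2D2^{-j}$ of a representative in the seminorm $\operatorname{sp}$.

Apply Theorem 1 to each representative and $g_0$, and sum. This gives

$$\mathbb E\sup_f\operatorname{sp}(T_{t,e}f-T_{t,e}g_0)\le2D2^{-j}+2^{jm}\cdot2D\cdot2^{-j(m+1)}=4D2^{-j}.$$

The triangle inequality completes the proof. □

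## 5. Smoothed Analysis of the Rolling Horizon Approach

### Case 1): consolidated shipments, perturbed fixed charges

We first show what can happen without perturbations.

**Theorem 2.** *In Case 1) without perturbations, let $n\ge2$ and $W\equiv1\pmod n$. There are instances with $D\le 2$ for which $z^W/z^*\to n$ as $H\to\infty$.*

**Proof** Let all variable costs be zero and let $Q_t=1+t/H^2$. Suppose that the last shipment was in period $t-1$, with $t\le H-W$. A feasible plan for the window has at least $1+(W-1)/n$ shipments. Its $k$-th last shipment is not earlier than $t+W-1-(k-1)n$.

Since $Q_t$ is positive and increasing, the unique optimal plan ships in periods $t,t+n,\dots,t+W-1$. The rolling horizon approach therefore ships in every period up to $H-W$. Thus $z^W/H\to1$, whereas $z^*/H\to1/n$. □

We now prove the main result. Here $\tau$ is given by (5) with $S=1$, so $\tau=O(n^2\kappa^2+n^{7/2}\kappa)$. Note that $\kappa\ge2$, because the support of each perturbation has length at least $2\sigma$.

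**Theorem 3.** *In Case 1), let $W>n$ and $k=\lfloor(W-n)/\tau\rfloor$.*

*(a) The rolling horizon approach is exact with probability at least $1-nH\kappa2^{-k}$. In particular, $W\ge n+\tau\lceil\log_2(nH\kappa/\delta)\rceil$ gives probability at least $1-\delta$.*

*(b) We have $\mathbb E[z^W-z^*]\le2DH2^{-k}$.*

*(c) Fix $t\le H-W$. With probability at least $1-4n\kappa2^{-\lfloor k/(n+1)\rfloor}$, the window is a forecast horizon in period $t$. That is, the decision taken is optimal for every horizon of at least $t+W$ periods and for all data after the window that obey the same bounds.*

**Proof** If the window reaches period $H-1$, the decision is optimal. Otherwise, let $e=t+W-1$, and let $w_t,\dots,w_e$ be the values of the subproblem.

By Lemma 1, $\mathbf w_{e-n+1}$ and $\mathbf v_{e-n+1}$ lie in $\mathcal K$. They depend only on the perturbations from period $e-n+1$ onwards. In earlier periods, both $w$ and $v$ follow (3). Conditioning on the later perturbations and applying Theorem 1 to $\mathbf r_t=\mathbf w_t-\mathbf v_t$, we obtain

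$$\mathbb E\operatorname{sp}(\mathbf r_t)\le2D2^{-k}. \tag{12}$$

Fix a possible period $t'$ of the last shipment. If $t-t'=n$, the decision is forced. Otherwise, the optimal cost of shipping now, minus the optimal cost of waiting, is

$$\Lambda=c_{t',t-t'}+v_t-\Phi(v_{t+1},\dots,v_{t'+n}).$$

Here $\Phi$ is the value of the remaining stopping problem, given the observed data. It is nondecreasing and commutes with the addition of constants. The rolling horizon approach uses the same expression $\Lambda'$ with $w$ in place of $v$. Hence $|\Lambda-\Lambda'|\le\operatorname{sp}(\mathbf r_t)$.

Both $\Lambda$ and $\Lambda'$ equal $\omega_t$ plus a term that does not depend on $\omega_t$. A suboptimal decision requires zero to lie between them. Given all other variables, this confines $\omega_t$ to an interval of length $|\Lambda-\Lambda'|$. Since the density is at most $1/(2\sigma)$, (12) bounds the probability by $\kappa2^{-k}$. Summing over $t$ and $t'$ proves (a).

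A suboptimal decision increases the optimal cost-to-go by $|\Lambda|\le\operatorname{sp}(\mathbf r_t)$. The difference $z^W-z^*$ is the expected sum of these increases along the scenario. This proves (b).

For (c), every admissible continuation gives a vector in $\mathcal K$ at period $e-n+1$. As this vector ranges over $\mathcal K$, the quantity $\Lambda-\omega_t$ stays in an interval of length at most $\Delta_{t,e-n+1}$ that does not depend on $\omega_t$. If $-\omega_t$ lies outside this interval, all continuations have the same unique optimal decision. Apply Corollary 1 and sum over $t'$. □

The lower bounds use the following lemma.

**Lemma 2.** *Let $\zeta_0,\dots,\zeta_w$ be independent, symmetric and continuously distributed. Suppose that $|\zeta_0|\le b$ and that the other terms have variance at most $\nu\le b^2/8$. Append an independent copy of this sequence, and let $Z$ be the sum of all terms. Consider a guess of the sign of $Z$ such that the guess and the first copy are jointly independent of the second copy.*

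*With probability at least $2^{-6-64w\nu/b^2}$, the guess is wrong and every sum of consecutive terms is at most $6b$ in absolute value.*

**Proof** Call a copy *good* if all partial sums of $\zeta_1,\dots,\zeta_w$ lie in $[-b,b]$. Cut these terms into segments of length at most $\lfloor b^2/(8\nu)\rfloor$, using at most $\lceil16w\nu/b^2\rceil$ segments.

By Kolmogorov's inequality, the partial sums of a segment stay within $b/2$ with probability at least $1/2$. By symmetry, with conditional probability at least $1/4$, this holds and the sum of the segment has sign opposite to the sum accumulated before it. In that case the sums at the ends of the segments stay within $b/2$. Thus a copy is good with probability $p\ge2^{-2-32w\nu/b^2}$.

By exchangeability, with probability $p^2/2$ both copies are good and the second has the larger total in absolute value. Changing all signs in the second copy preserves this event and the guess, and it reverses the sign of $Z$. So the guess is wrong on half of this event. When both copies are good, consecutive sums are at most $6b$ in absolute value. □

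**Theorem 4.** *Let $n\ge3$, $\kappa\ge256$, $H\ge(n\kappa)^4$ and $W\le2^{-27}n^2\kappa^2\log_2H$. There is an instance of Case 1), perturbed by the cosine law, on which every policy with window $W$ is exact with probability less than $1/2$.*

**Proof** Put $d=D/4$ and $b=D/32$, so that $2\pi\sigma\le b$. Let $Q_t=\pi\sigma$, so that $\tilde Q_t\in[0,2\pi\sigma]$. Put $k=\lfloor(n+1)/4\rfloor$ and $\ell=2k$. Then $2\ell-1\le n\le3\ell$.

*The instance.* Cut the periods $-1,\dots,H-1$ into *rows* of $\ell$ periods, of which only the initial one may be shorter. A full row consists of $k$ pairs of consecutive periods. The first period of a pair has type $+$ and the second has type $-$. Types in the initial row are arbitrary. Each row after the initial one has a *designated pair*, announced by the data of its first period.

A cycle is *regular* if it goes from a row $j$ to the designated pair of row $j+1$. Its variable cost is $0$ if the type is unchanged, and $d_{j+1}$ otherwise. In the last row, only period $H-1$ is designated, at cost $0$. All other cycles cost $3d$. Thus $\bar c+\bar Q\le D$.

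Let $w=\lceil W/\ell\rceil$. Group the interior rows into *blocks* of two halves, each with $w+1$ rows. In the first row of each half, the first pair is designated. In the other $w$ rows, the designated pair is uniformly random. Put $d_j=0$ in the first row of each block, and $d_j=d$ in its other rows. Leftover rows are treated like first rows of blocks.

*The optimal policy.* We claim that only regular cycles are optimal before the last row. We also claim that, for $t$ in such a row $j$,

$$v_t=\tilde Q_t+J_j(\text{type of }t),\qquad \mu_{j+1}\le\mu_j\le\mu_{j+1}+2\pi\sigma,$$

where $\mu_j=\min\{J_j(+),J_j(-)\}$, and $\mu_j=0$ for the last row.

Use backward induction on $t$. The better regular cycle from row $j$ can be selected without anticipation. Its cost plus the value at its end is at most $d+2\pi\sigma+\mu_{j+1}$. Any other cycle ends in one of the rows $j,\dots,j+3$, and gives at least $3d+\mu_{j+1}-4\pi\sigma$, which is larger. The expected value of the better regular cycle depends only on the row and the type. It is at least $\mu_{j+1}$, and for one of the types it is at most $\mu_{j+1}+2\pi\sigma$. This proves the claim.

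Let $X_j=J_j(+)-J_j(-)$. Then $X_j$ is the average, over the possible designated pairs of row $j+1$, of

$$\omega_+-\omega_-+X_{j+1}\quad\text{truncated to }[-d_{j+1},d_{j+1}],$$

where $\omega_\pm$ are the perturbations of the pair. In the last row of a block, $X_j=0$.

Let $\zeta_j$ be the average of $\omega_+-\omega_-$ over the possible designated pairs of row $j$. The $\zeta_j$ of one block satisfy Lemma 2 with $\nu=8\sigma^2/(3k)$. Suppose that all their consecutive sums are within $6b$. Since $6b+2\pi\sigma\le d$, no truncation then occurs inside the block. Hence shipping in the first period of the block is optimal if their total $Z$ is negative, and waiting is optimal if $Z$ is positive.

*The probability of exactness.* In the first period of a block, the policy knows no perturbation of the second half. We have $w\le W/(2k)+1$ and $k\ge n/6$. By Lemma 2, conditionally on all earlier blocks, the policy therefore makes a wrong guess of the kind described there with probability at least

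$$q=2^{-10-2^{23}W/(n^2\kappa^2)}\ge2^{-10}H^{-1/16}.$$

Any such guess rules out exactness. A block has at most $2W+3n\le H^{9/16}$ periods, so there are at least $H^{7/16}/2$ blocks. Since $H>2^{38}$, the probability of exactness is at most $\exp(-2^{-11}H^{3/8})<1/2$. □

For $\kappa\ge n^{3/2}$, we have $\tau=O(n^2\kappa^2)$. In the range of Theorem 4, the two theorems then determine the necessary window up to an absolute constant.

### Case 2): capacitated shipments, perturbed coefficients

With binding capacities, two shipping patterns can have the same expected number of shipments, the same expected quantity and the same expected backlog in every period. Shifting the cost coefficients does not separate them.

**Theorem 5.** *In Case 2), let $L_t=1$, $K_t=B=2$, $h_t=1$ and $\bar P=400$. Let $Q_0=200$ and $Q_t=400$ for $t\ge1$, and let $P_t$ equal $1$ or $13$ with equal probabilities. Shift each $Q_t$, $h_t$ and $P_t$ by any amount in $[-1,1]$.*

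*For every $H\ge2$, the unique optimal decision in period $0$ is to ship if $H$ is odd and to wait if $H$ is even. Consequently, if $2\le W<H$ and $H-W$ is odd, the rolling horizon approach is never exact.*

**Proof** In this proof, $Q_t$, $h_t$ and $P_t$ denote the shifted data. For $t\ge1$, call a move *full* if it ships nothing and buys nothing, or ships exactly two units using only the capacity $K_t$.

Put $U_H(s)=207s$. For $1\le t<H$, let $U_t$ be the cost-to-go when only full moves are allowed and $U_H$ is the terminal cost:

$$\begin{aligned}
U_t(0)&=h_t+U_{t+1}(1),\\
U_t(1)&=\mathbb E\min\{2h_t+U_{t+1}(2),\ Q_t+2P_t+U_{t+1}(0)\},\\
U_t(2)&=Q_t+2\mathbb EP_t+h_t+U_{t+1}(1).
\end{aligned}$$

For all $t$, we have $U_t(2)-U_t(0)\in[411,417]$. Hence the minimum is attained by shipping when the price is low and by waiting when it is high. Substituting this rule, we find that $X_t=U_t(1)-\frac12(U_t(0)+U_t(2))$ satisfies

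$$X_t=-6-X_{t+1},\qquad X_H=0.$$

All shifts have cancelled. It follows that

$$U_t(s)-U_t(0)-200s\in[-1,17]. \tag{13}$$

Consider a move that ships $y$ units from backlog $s$ in period $t\ge1$. Its cost, including inventory, minus $200y$ lies in $[-1,33]$ if the move is full, and is at least $199$ otherwise.

Define the *excess* of a move as its cost plus $U_{t+1}$ at the next backlog, minus the minimum of this sum over full moves at the same price. The next backlog is $s+1-y$. By (13), full moves have excess in $[0,52]$, and other moves have excess at least $148$. Starting in period $1$ with backlog $s$, any feasible policy has expected cost $U_1(s)$ plus its expected total excess.

If $s+H-1$ is odd, every scenario contains a move that is not full. The cost is then at least $U_1(s)+148$. If $s+H-1$ is even, use moves of zero excess up to period $H-2$. The backlog is then $1$, and one full move completes the plan. The cost is at most $U_1(s)+52$.

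In period $0$, the spot carrier is dominated. Shipping leads to $s=0$ and waiting leads to $s=1$. By (13), their costs plus the corresponding $U_1(s)$ differ by at most $20$. The decision that makes $s+H-1$ even is therefore better by at least $148-52-20>0$.

Finally, the first subproblem of the rolling horizon approach is the same instance with $W$ in place of $H$. □

### Case 3): capacitated shipments, perturbed backlog levels

The obstruction disappears when each level has its own perturbation. Here $\tau$ is given by (5) with $n=1$, that is, $\tau=\lceil2^{13}S\kappa^2\rceil+4$.

**Theorem 6.** *Consider an $S$-state problem with at most $A$ actions, relative values bounded by $D$, and independent state perturbations satisfying (1). Let $W\ge3$ and $k=\lfloor(W-2)/\tau\rfloor$. The rolling horizon approach is exact with probability at least $1-HS^2A^2\kappa2^{-k}$, and $\mathbb E[z^W-z^*]\le2DH2^{-k}$. In particular, this holds in Case 3) with $S=A=B+1$.*

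**Proof** Let $e=t+W-1<H-1$, and let $w$ denote the values of the subproblem. Both $w_{e-1}$ and $v_{e-1}$ lie in $\mathcal K$ and depend only on perturbations from period $e-1$ onwards. By Theorem 1, $r_t=w_t-v_t$ satisfies $\mathbb E\operatorname{sp}(r_t)\le2D2^{-k}$. Moreover, $r_t$ does not depend on $\omega_t$.

Fix a state, the data $\xi_t$, and two actions with transition vectors $p$ and $p'$. Let $\Lambda$ and $\Lambda'$ be the difference of their costs-to-go, computed with $v_t$ and with $w_t$. Then

$$|\Lambda-\Lambda'|\le\tfrac12\|p-p'\|_1\operatorname{sp}(r_t)\le\operatorname{sp}(r_t).$$

As in Theorem 3, this proves the bound on the expected cost.

If $p=p'$, both computations rank the two actions in the same way. Otherwise, some state $s'$ has $|p(s')-p'(s')|\ge\|p-p'\|_1/S$. Both $\Lambda$ and $\Lambda'$ are affine in $\omega_t(s')$, with slope $p(s')-p'(s')$. Given the other variables, zero lies between them with probability at most $S\operatorname{sp}(r_t)/(4\sigma)$. Take expectations and sum over periods, states and pairs of actions. □

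**Theorem 7.** *Let $S$ be even, $\kappa\ge256$, $H\ge(S\kappa^2)^2$ and $W\le2^{-27}S\kappa^2\log_2H$. There is an $S$-state problem with two actions and relative values bounded by $D$, perturbed by the cosine law, on which every policy with window $W$ is exact with probability less than $1/2$.*

**Proof** Put $d=D/4$ and $b=D/32$, and split the states into two classes of equal size. An action chooses a class, and the next state is uniform in that class. The only unperturbed cost is $d_t$ for changing class. Cut time into blocks of $2W$ periods. Let $d_t=0$ in the first period of each block and in leftover periods, and $d_t=d$ otherwise. Every value vector has span at most $d+2\pi\sigma\le D$, so we may take $\mathcal K=\{v:\operatorname{sp}(v)\le D\}$.

Let $\zeta_t$ and $X_t$ be the differences between the two class averages of $\omega_t$ and of $v_t$. Then $X_t$ equals $\zeta_t$ plus $X_{t+1}$ truncated to $[-d_{t+1},d_{t+1}]$, and $X_t=\zeta_t$ in the last period of a block. If all consecutive sums in a block are within $6b<d$, the optimal class in its first period is determined by the sign of their total.

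Apply Lemma 2 with $w=W-1$ and $\nu=16\sigma^2/(3S)$. Conditionally on earlier blocks, the policy errs in each block with probability at least

$$2^{-6-2^{19}W/(S\kappa^2)}\ge2^{-6}H^{-1/16}.$$

There are at least $H^{7/16}/2$ blocks, and $H\ge2^{34}$. The conclusion follows as in Theorem 4. □

Theorem 7 concerns the class of $S$-state problems. We do not claim that the factor $S$ is necessary for the capacitated transportation problem itself.

## 6. Conclusions

For consolidated shipments with bounded cycles and stage-independent data, the failure of long rolling windows depends on a precise choice of the fixed charges. After a small perturbation of these charges, the classical approach reproduces the optimal decisions with high probability, without discounting, mixing assumptions or a terminal cost approximation. For small perturbations and long horizons, the window it needs has the smallest order possible for any policy.

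With binding capacities the picture is different. Shifting the linear cost coefficients can leave the first decision dependent on the end of an arbitrarily long horizon. Separate perturbations of the backlog levels are enough to remove this dependence.

Our constants are not optimized and are too large to prescribe a window in practice. Three questions remain open:

- Can the term $n^{7/2}\kappa$ in Theorem 3 be removed?
- Can condition (1), which excludes uniform perturbations, be replaced by a bound on the density?
- Does the deterministic capacitated problem have polynomial forecast horizons when only its cost coefficients are perturbed? The instance of Theorem 5 uses random prices and does not settle this.
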